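\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Gp}{\widehat{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\load}{load}

\title{Partition Supports Are Universal for Approximating\\
Multilinear Polytopes of Bounded-Degree Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much can be gained in binary polynomial optimization by replacing simple local cuts with arbitrary linear or semidefinite relaxations. The local cuts are those of the partition-support strategy of Cooper and Castro, which splits the variables into blocks and imposes the multilinear polytope of each block. We consider hypergraphs in which every vertex shares hyperedges with at most $\Delta$ others, and we measure a relaxation by its worst additive error over all cost vectors of unit $\ell_1$ norm. We prove that for all $\Delta$ and $\varepsilon$ there are constants $\gamma>0$ and $C$ with the following property. If the multilinear polytope of such a hypergraph has a linear or semidefinite relaxation of size $R$ and error at most $\gamma$, in any lifted space, then suitably chosen partitions into blocks of at most $C\log R$ vertices have error at most $\varepsilon$. The partition for a given cost vector is found in time polynomial in $R$ and the input size, without access to the relaxation. The result is unconditional and applies to each hypergraph separately. From it we obtain: (i) a characterization of the bounded-degree classes that have polynomial-size relaxations of every fixed accuracy, (ii) the fact that these classes are the same for linear and for semidefinite relaxations, and (iii) a $2^{\Omega(n)}$ lower bound for all $n$-vertex graphs of bounded degree and linear treewidth, which proves a conjecture of Aboulker et al.\ for those graphs.
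\end{abstract}

\section{Introduction}

Binary polynomial optimization (BPO) asks for the minimum of a polynomial over the binary cube. Its monomials form a hypergraph $G=(V,E)$, and the problem amounts to minimizing a linear function $c^\top z$ over the multilinear polytope~\cite{DK17}
\[
MP_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
\]
Much of the literature looks for tractable relaxations of this polytope. The candidates include named families of inequalities, extended formulations, and semidefinite hierarchies.

Cooper and Castro~\cite{CC26} generate cuts from decision diagrams (DDs) built on small parts of $G$, called supports, and they compare three ways of choosing the supports. The best performer in their experiments is also the simplest. It partitions $V$ into small blocks and separates over the multilinear polytope of each block. This raises the question of what a better method could achieve. One might expect sparsity patterns that admit no useful partition, yet are approximated to any fixed accuracy by longer supports, additional variables, or semidefinite constraints.

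We show that no such pattern exists when every variable interacts with a bounded number of others. Let $\beta_\varepsilon(G)$ be the smallest block size for which a random partition of $V$ can split each hyperedge with probability at most $\varepsilon$. Partition cuts give a linear relaxation of size $O(|V|^2\,2^{\beta_\varepsilon(G)})$ whose error is at most $\varepsilon\|c\|_1$ for every $c$. Our main result, Theorem~\ref{thm:main}, is a converse. Every linear or semidefinite relaxation whose error is at most $\gamma\|c\|_1$ for every $c$ has size at least
\[
2^{\beta_\varepsilon(G)/C},
\]
where $\gamma>0$ and $C$ depend only on $\varepsilon$ and on the degree bound. Thus, up to a change of accuracy and a polynomial change of size, partition cuts match all such relaxations on every bounded-degree hypergraph.

The proof has three steps. First, a greedy algorithm either finds the partition or stops at a subgraph in which all sets of at most $q$ vertices expand. Second, random walks in this subgraph produce a shallow minor that has large average degree, although its sets of up to $\Omega(q)$ vertices are very sparse. Third, every such minor needs relaxations of size $2^{\Omega(q)}$. Two features prevent us from planting a known hard instance. The hypergraph is given, and it may have no short cycles with which to build gadgets. Also, $q$ may be far smaller than $|V|$, so the estimates must not lose a factor exponential in $|V|$.

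Section~\ref{sec:model} defines relaxations and reviews earlier bounds. Section~\ref{sec:partition} presents the partition algorithm and states the main theorem. Section~\ref{sec:restrict} studies random restrictions of semidefinite formulations, and Section~\ref{sec:sparse} applies them to locally sparse graphs. Section~\ref{sec:minor} finds these graphs inside expanders. Section~\ref{sec:conseq} completes the proof and derives its consequences, and Section~\ref{sec:concl} concludes.

\section{Relaxations of the multilinear polytope and existing bounds}
\label{sec:model}

We assume that $E\ne\emptyset$ and that $|e|\ge2$ for all $e\in E$. The \emph{primal graph} $\Gp$ joins two vertices when some hyperedge contains both. The \emph{degree} of $G$ is the maximum degree of $\Gp$. If it is at most $\Delta$, then each hyperedge has at most $\Delta+1$ vertices and each vertex lies in at most $2^\Delta$ hyperedges. Logarithms are in base two.

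A \emph{relaxation of size $R$} is a set $Q\supseteq MP_G$ of the form
\[
Q=\{z:\ \exists w\text{ such that }(z,w)\in\mathcal A,\ \mathcal L(z,w)\succeq0\},
\]
where $\mathcal A$ is an affine subspace and $\mathcal L$ is an affine map into the symmetric $R\times R$ matrices. It is \emph{linear} if $\mathcal L$ is diagonal, in which case $R$ counts the inequalities. The relaxation may depend on $G$ in any way, but not on the costs. Its \emph{gap} is
\[
\gap(Q)=\sup_{z\in Q}\ \min_{z'\in MP_G}\|z-z'\|_\infty .
\]
By the separation theorem, $\gap(Q)\le\gamma$ if and only if $\inf_Q c^\top z\ge\min_{MP_G}c^\top z-\gamma\|c\|_1$ for all $c$.

We will use the fact that there are at most $4^s$ rooted plane trees with $s$ vertices. In particular, a graph with $n$ vertices and maximum degree $\Delta$ has at most $n(4\Delta)^s$ connected vertex sets of size $s$.

\subsection{Earlier work}

\paragraph{Exact formulations~\cite{AFHMS}.}
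When $G$ is a graph, $MP_G$ is the Boolean quadric, or correlation, polytope. Aboulker, Fiorini, Huynh, Macchia, and Seif show that its extension complexity is $2^{O(\operatorname{tw}(G)+\log|V|)}$. They conjecture that this is tight for every graph, and they prove it within each proper minor-closed class. Their lower bound uses grid minors. Grids are easy to approximate, so that route gives no bound for a constant gap.

\paragraph{Approximate formulations~\cite{CLRS,KMR,LRS}.}
These works transfer lower bounds from the Sherali--Adams and sum-of-squares hierarchies to general relaxations of constraint satisfaction problems. Recently, Kothari and Lin~\cite{KL26} and the preprint~\cite{BI26} obtained exponential lower bounds for semidefinite relaxations of such problems. The existence of exponentially hard families is therefore known. Our question concerns an arbitrary prescribed sparsity pattern, and our bound is matched by an upper bound for that same pattern.

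\paragraph{Approximation by partitioning~\cite{LT80,RWZ}.}
Solving small blocks exactly and ignoring their interactions is a classical approximation technique. Romero, Wrochna, and \v Zivn\'y give a general sufficient condition for Sherali--Adams approximation schemes over unbounded alphabets. They relate it to hyperfiniteness in bounded degree and raise the possibility that it is also necessary. Theorem~\ref{thm:main} is a converse of this kind for convex formulations, and it needs only binary variables.

\section{Partition supports and the block number}
\label{sec:partition}

Let $\cV$ be a partition of $V$. Each block $S$ induces the section hypergraph $G_S=(S,\{e\in E:e\subseteq S\})$, and a hyperedge contained in no block is \emph{split}. Let $PT(\cV)$ consist of the points $z\in[0,1]^{V\cup E}$ whose restriction to $G_S$ lies in $MP_{G_S}$ for every block $S$. These are the constraints enforced by the partition-support cuts of~\cite{CC26}. Adding the standard linearization can only improve the bounds below.

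\begin{lemma}\label{lem:split}
For every cost vector $c$, we have $\min_{MP_G}c^\top z-\min_{PT(\cV)}c^\top z\le\sum_{e\text{ split}}|c_e|$.
\end{lemma}

\begin{proof}
A point of $PT(\cV)$ gives a distribution on the assignments of each block. The product of these distributions gives a point of $MP_G$. The two points differ only on split hyperedges, and by at most one there.
\end{proof}

The \emph{block number} $\beta_\varepsilon(G)$ is the least $q$ such that, for every weight vector $w\in\mathbb R^E_{\ge0}$, some partition into blocks of at most $q$ vertices splits weight at most $\varepsilon w(E)$. By the minimax theorem, it is equivalent to ask for one random partition that splits each hyperedge with probability at most $\varepsilon$.

\begin{proposition}\label{prop:upper}
If $G$ has degree at most $\Delta$, then $MP_G$ has a linear relaxation with gap at most $\varepsilon$ and size $O(2^\Delta|V|^2\,2^{\beta_\varepsilon(G)})$.
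\end{proposition}

\begin{proof}
By Carath\'eodory's theorem, the random partition can be supported on $|E|+1$ partitions. Intersect their sets $PT(\cV)$, describing each block $S$ by $2^{|S|}$ nonnegative multipliers. For every $c$, one of these partitions satisfies $\sum_{e\text{ split}}|c_e|\le\varepsilon\|c\|_1$, and Lemma~\ref{lem:split} applies.
\end{proof}

Our main theorem states that no relaxation does essentially better.

\begin{theorem}\label{thm:main}
For every $\Delta\ge2$ and $\varepsilon\in(0,1)$ there are $\gamma>0$ and $C$ with the following property. Let $G$ have degree at most $\Delta$, and suppose that $MP_G$ has a linear or semidefinite relaxation of size $R$ and gap at most $\gamma$. Then
\[
\beta_\varepsilon(G)\le C\log R .
\]
Moreover, a deterministic algorithm that receives only $G$ and a rational cost vector $c$ finds a partition $\cV$ into blocks of at most $C\log R$ vertices such that
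\[
\min_{PT(\cV)}c^\top z\ \ge\ \min_{MP_G}c^\top z-\varepsilon\sum_{e\in E}|c_e| .
\]
For fixed $\Delta$ and $\varepsilon$, its running time is polynomial in $R$ and the input size.
\end{theorem}

The compact DD of each such block has width at most $R^C$ under any vertex order.

\begin{example}\label{ex:star}
Suppose that $V$ is a grid of pixels and that each hyperedge lies in a $2\times2$ window. Then $G$ has degree at most $8$. A randomly shifted tiling by $s\times s$ squares splits each hyperedge with probability at most $2/s$, so $\beta_\varepsilon(G)\le\lceil2/\varepsilon\rceil^2$. In contrast, a star with $n$ leaves has $\beta_{1/2}(G)>n/2$, while its standard linearization is exact~\cite{Padberg}. Hence the degree bound in Theorem~\ref{thm:main} cannot be dropped.
\end{example}

\subsection{Finding a partition or an expander}

A nonempty graph $H$ is a \emph{$(\varphi,q)$-expander} if every set $S$ of at most $q$ vertices is left by at least $\varphi|S|$ edges of $H$. Algorithm~\ref{alg:peel} shows that such subgraphs are the only obstacle to a good partition. Separating the weights into scales is a standard device for passing from unweighted to weighted partitions (compare~\cite{RWZ}). We set
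\[
D_0=(\Delta+1)2^\Delta,\qquad \ell=\lceil3/\varepsilon\rceil,\qquad b=\lceil3D_0/\varepsilon\rceil,\qquad \varphi=\frac{1}{\ell D_0b^{\ell}} .
\]

\begin{algorithm}[t]
\caption{\textsc{PartitionOrExpander}}
\label{alg:peel}
\begin{algorithmic}[1]
\Require Hypergraph $G$ of degree at most $\Delta$, weights $w\ge0$, block size $q$
\State Discard the hyperedges of weight zero, and give every other $e$ the level $\lfloor\log_b w_e\rfloor$
\State Discard the lightest residue class of levels modulo $\ell$; the remaining levels form \emph{bands} of $\ell-1$ consecutive levels \label{ln:res}
\State Simultaneously discard each remaining hyperedge that meets a remaining hyperedge of a higher band \label{ln:meet}
\For{each nonempty band $F$}
  \State $X\gets\bigcup_{e\in F}e$
  \While{$X\neq\emptyset$}
    \State Find a nonempty connected $S\subseteq X$ with $|S|\le q$ and fewer than $\varphi|S|$ edges of $\Gp$ to $X\setminus S$
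    \If{no such set exists} \Return $\Gp[X]$ \EndIf
    \State Make $S$ a block and set $X\gets X\setminus S$
  \EndWhile
\EndFor
\State \Return the blocks, together with a singleton for each unused vertex
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
Algorithm~\ref{alg:peel} returns either an induced subgraph of $\Gp$ that is a $(\varphi,q)$-expander, or a partition into blocks of at most $q$ vertices that splits weight at most $\varepsilon w(E)$. Its running time is $(4\Delta)^q$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
The number of edges leaving a set is additive over its connected components. Hence a returned subgraph is a $(\varphi,q)$-expander. The time bound follows by enumerating connected sets.

Line~\ref{ln:res} discards weight at most $w(E)/\ell$. Afterwards, weights in different bands differ by a factor of at least $b$. Each hyperedge meets at most $D_0$ others, so line~\ref{ln:meet} discards weight at most $D_0w(E)/b$. The bands then cover disjoint vertex sets, so the blocks form a partition.

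Consider a band $F$. Its initial set $X$ has at most $(\Delta+1)|F|$ vertices, and the loop cuts at most $\varphi|X|$ edges of $\Gp[X]$. It therefore splits at most $\varphi D_0|F|$ hyperedges of $F$. Weights within $F$ differ by a factor of at most $b^\ell$, so these hyperedges weigh at most $\varphi D_0b^\ell w(F)=w(F)/\ell$. Each of the three losses is at most $\varepsilon w(E)/3$ in total.
\end{proof}

It remains to prove that an induced $(\varphi,q)$-expander forces relaxations of size $2^{\Omega(q)}$.

\section{Random restrictions of semidefinite formulations}
\label{sec:restrict}

From now on we encode assignments by signs. For $y\in\{\pm1\}^V$, let $z(y)$ be the vertex of $MP_G$ with $z_v=(1+y_v)/2$. We write $y^S=\prod_{v\in S}y_v$, and $y_U$ is the restriction of $y$ to $U$. Expectations over $y$ are uniform, and the norm of a matrix is its Frobenius norm.

We begin with a normal form. The rescaling is in the spirit of Bri\"et, Dadush, and Pokutta~\cite{BDP}.

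\begin{lemma}\label{lem:normal}
Let $Q$ be a relaxation of $MP_G$ with size $R$ and finite gap. Then $|V|\le R^2$. Moreover, there are positive semidefinite matrices $B(y)$, $y\in\{\pm1\}^V$, such that:
\begin{enumerate}
\item[(i)] $\|B(y)\|\le R$ for all $y$, and the identity is a convex combination of the $B(y)$;
\item[(ii)] if real numbers $a(y)$ satisfy $\sum_ya(y)=1$ and $\sum_ya(y)B(y)\succeq0$, then $\sum_ya(y)z(y)\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a feasible lift $(z(y),w(y))$ for each $y$, and put $B(y)=\mathcal L(z(y),w(y))$. Then (ii) holds because $\mathcal A$ and $\mathcal L$ are affine. If $\sum a(y)=0$ and $\sum a(y)B(y)=0$, then $\sum a(y)z(y)=0$, since otherwise $Q$ would contain a line. Thus the span of the differences of the $B(y)$ maps linearly onto the span of the differences of the $z(y)$. This gives $R^2\ge|V|$.

Restrict all $B(y)$ to the orthogonal complement of their common kernel, so that their average is positive definite. Take a matrix of maximum determinant in their convex hull, and apply a congruence that turns it into $I$. Neither operation affects (ii). The derivative of $\det(I+\theta(B(y)-I))$ at $\theta=0$ is nonpositive. Hence $\|B(y)\|\le\tr B(y)\le\tr I\le R$.
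\end{proof}

The next lemma is our main analytic tool. The idea that a random restriction makes a small formulation resemble a low level of a hierarchy comes from~\cite{CLRS,LRS}; see also~\cite{KMR} and the recent exponential bounds~\cite{KL26,BI26}. We need a version that compares the monomials of a sum of squares with a random sparse set and has no loss depending on $|V|$.

Fix $\alpha\in(0,1/4]$ and put $p=2\alpha$. Let $U\subseteq V$ contain each vertex independently with probability $\alpha$. For $S\subseteq U$, let $\sigma_U(S)=p^{|S|}(1-p)^{|U\setminus S|}$.

\begin{lemma}\label{lem:gram}
Let $B$ map $\{\pm1\}^V$ to positive semidefinite matrices. For each $U\subseteq V$ there is a positive semidefinite block matrix $(\bB^U_{S,S'})_{S,S'\subseteq U}$ with
\[
\Ex[B(y)\mid y_U]=\sum_{S,S'\subseteq U}y^Sy^{S'}\,\bB^U_{S,S'},
\]
such that the quantities
\[
\Phi_U=\sum_{S,S'\subseteq U}\frac{\|\bB^U_{S,S'}\|^2}{\sqrt{\sigma_U(S)\sigma_U(S')}}
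\qquad\text{satisfy}\qquad
\Ex_U\Phi_U\le\Ex_y\|B(y)\|^2 .
\]
\end{lemma}

\begin{proof}
We use induction on $|V|$, for matrices of all orders at once. The case $V=\emptyset$ is trivial. Pick $v\in V$ and write $B=A_0+y_vA_1$, where $A_0$ and $A_1$ depend on the other coordinates. Then $\Ex\|B\|^2=\Ex\|A_0\|^2+\Ex\|A_1\|^2$.

Fix the other coordinates, and define symmetric matrices $M,N$ by $M\pm N=(A_0\pm A_1)^{1/2}$. Then
\[
A_0=M^2+N^2,\qquad A_1=MN+NM,\qquad M\succeq\pm N .
\]
In an orthonormal eigenbasis of $N$ we have $(M^2)_{ii}\ge M_{ii}^2\ge N_{ii}^2$, so $\tr N^4\le\tr(M^2N^2)$. Also, $\|A_1\|^2=2\|MN\|^2+2\|M^{1/2}NM^{1/2}\|^2$. Therefore
\begin{equation}\label{eq:roots}
\|N^2\|^2\le\|MN\|^2\le\tfrac12\|A_1\|^2 .
\end{equation}
Both $M+y_vN$ and $N+y_vM$ square to $B$. We mix these two representations by setting
\[
\begin{pmatrix}K_{00}&K_{01}\\K_{10}&K_{11}\end{pmatrix}
=(1-p)\begin{pmatrix}M^2&MN\\NM&N^2\end{pmatrix}
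+p\begin{pmatrix}N^2&NM\\MN&M^2\end{pmatrix}\succeq0 .
\]
Then $B=\sum_{i,j\in\{0,1\}}y_v^{i+j}K_{ij}$ and $\|K_{01}\|=\|K_{10}\|\le\|MN\|$. Furthermore,
\[
K_{00}=(1-p)A_0-(1-2p)N^2,\qquad K_{11}=pA_0+(1-2p)N^2 .
\]
Put $\sigma_0=1-p$ and $\sigma_1=p$, and let $\widetilde K\succeq0$ have the blocks $K_{ij}/(\sigma_i\sigma_j)^{1/4}$. When we expand its squared norm, the two terms in $\tr(A_0N^2)$ cancel. By~\eqref{eq:roots} and $p\le1/2$,
\begin{equation}\label{eq:step}
\|\widetilde K\|^2=\|A_0\|^2+\frac{(1-2p)^2}{p(1-p)}\|N^2\|^2+\frac{2\|K_{01}\|^2}{\sqrt{p(1-p)}}
\le\|A_0\|^2+\frac2p\|A_1\|^2 .
\end{equation}

Apply the induction hypothesis to the functions $A_0$ and $\widetilde K$ on $V\setminus\{v\}$. If $v\notin U$, take the block matrix obtained for $A_0$. If $v\in U$, take the one obtained for $\widetilde K$ and $U\setminus\{v\}$. Its block $(S,S')$ has four sub-blocks $(i,j)$. Multiply sub-block $(i,j)$ by $(\sigma_i\sigma_j)^{1/4}$, add $v$ to its index $S$ if $i=1$, and add $v$ to its index $S'$ if $j=1$. The resulting matrix is positive semidefinite, represents $\Ex[B\mid y_U]$, and has the same value of $\Phi$. Hence, by~\eqref{eq:step} and $p=2\alpha$,
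\[
\Ex_U\Phi_U\le(1-\alpha)\Ex\|A_0\|^2+\alpha\Ex\|\widetilde K\|^2\le\Ex\|A_0\|^2+\Ex\|A_1\|^2 . \qedhere
\]
\end{proof}

\section{Lower bounds for locally sparse graphs}
\label{sec:sparse}

We call a nonempty graph $Y$ a \emph{$(d,K)$-graph} if it has at least $d|V(Y)|$ edges, its maximum degree is at most $102d$, and every set of $s\le K$ vertices spans at most $5s/4$ edges. We fix the absolute constants
\[
\alpha=2\cdot10^6/d,\qquad p=2\alpha,\qquad\text{with $d$ so large that}\quad 10^{100}p^{1/40}\le\tfrac12 .
\]
Throughout this section, $k>40$ is an integer and $Y$ is a $(d,10k)$-graph on $n$ vertices. We first describe the random set $U\subseteq V(Y)$, then build a fractional solution on it, and finally show that every small relaxation nearly contains such a solution.

\subsection{Useful sets and good sets}

A set $U\subseteq V(Y)$ is \emph{useful} if it contains disjoint sets $X$ and $Z$ such that $|Z|>100|X|$ and every vertex of $Z$ has at least four neighbors in $X$. A set $S\subseteq U$ is \emph{bad} if some connected set $W\subseteq U$ satisfies $|W|\le10k$ and $|W\cap S|\ge k/40$. Otherwise $S$ is \emph{good}. Sets with at most one element are good. Let $\pi_U=\sum_{S\text{ bad}}\sigma_U(S)$.

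\begin{lemma}\label{lem:useful}
If $U$ contains each vertex independently with probability $\alpha$, then
\[
\Pr[U\text{ is useful}]\ge\alpha/125\qquad\text{and}\qquad\Ex_U\pi_U\le n2^{-k}.
\]
\end{lemma}

\begin{proof}
Put each vertex of $U$ into $X$ independently with probability $10^{-5}$. Let $Z$ consist of the other vertices of $U$ that have at least four neighbors in $X$. The degrees in $Y$ sum to at least $2dn$, so at least $n/102$ vertices have degree at least $d$. For such a vertex, the number of neighbors in $X$ has mean $\mu\ge20$ and variance at most $\mu$. It is at most three with probability at most $\mu/(\mu-3)^2<0.07$. Hence $\Ex|Z|\ge0.009\alpha n$ and $\Ex[|Z|-100|X|]\ge0.008\alpha n$. Since $|Z|\le n$, the first claim follows.

For the second, take a union bound over $W$ and over its subsets with at least $k/40$ elements:
\[
\Ex_U\pi_U\le\sum_{s=1}^{10k}n(4\cdot102d)^s\alpha^s2^sp^{k/40}\le n\big(10^{100}p^{1/40}\big)^k\le n2^{-k}. \qedhere
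\]
\end{proof}

\subsection{A fractional solution on a useful set}

A star with four leaves can imitate a parity constraint, because four signs with product $-1$ always have a sum of absolute value $2$. For uniform signs, the mean absolute value is only $3/2$. This lets us use a local version of the construction of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch} in a graph without short cycles.

\begin{lemma}\label{lem:pseudo}
Let $U$ be useful. There are an integer $m\ge1$, a function $f(y)=\sum J_{uv}y_uy_v$ with signs $J_{uv}$ on $4m$ edges of $Y[U]$, and a linear functional $\lambda$ on the functions of $y_U$, such that:
\begin{enumerate}
\item[(i)] $f(y)\le7m/4$ for all $y$, while $\lambda(f)=2m$;
\item[(ii)] $\lambda(1)=1$, and $|\lambda(y^T)|\le1$ for all $T\subseteq U$;
\item[(iii)] the matrix $\big(\lambda(y^Sy^{S'})\big)$, indexed by the good sets $S,S'$, is positive semidefinite.
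\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ and $Z$ witness that $U$ is useful, and put $m=|Z|$. For each $h\in Z$, choose a set $N(h)$ of four neighbors in $X$. Define
\[
f(y)=\sum_{h\in Z}y_h\sum_{v\in N(h)}J_{hv}y_v .
\]

\emph{The signs.} Choose the $J_{hv}$ uniformly and independently. For fixed $x\in\{\pm1\}^X$, the $m$ quantities $|\sum_{v\in N(h)}J_{hv}x_v|$ are independent, lie in $[0,4]$, and have mean $3/2$. By Hoeffding's inequality, their sum exceeds $7m/4$ with probability at most $\exp(-m/128)$. Since $2^{m/100}\exp(-m/128)<1$, some choice of signs gives $f\le7m/4$ everywhere. We fix it.

\emph{Boundaries.} For $F\subseteq Z$, let $N(F)=\bigcup_{h\in F}N(h)$. Let $\partial F$ consist of the vertices that lie in an odd number of these sets. We regard $h,h'\in Z$ as adjacent when $N(h)\cap N(h')\ne\emptyset$, which defines the components of $F$.

Suppose $|F|\le2k$. The set $F\cup N(F)$ has at most $10k$ vertices and spans at least $4|F|$ edges, so $|N(F)|\ge11|F|/5$. At least $2|N(F)|-4|F|$ vertices lie in exactly one set $N(h)$ with $h\in F$. Hence
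\begin{equation}\label{eq:boundary}
|\partial F|\ge2|F|/5\qquad\text{whenever }|F|\le2k .
\end{equation}
For $T\subseteq X$, let $\load(T)$ be the maximum of $|T\cap N(F)|$ over connected $F$ with $|F|\le2k$. This function is monotone and subadditive. Call $T$ \emph{thin} if $\load(T)<k/5$. Call $F$ \emph{short} if each of its components has fewer than $k$ elements.

We claim that if $F_1$ and $F_2$ are short and have thin boundaries, then $F_1\cup F_2$ is short. Otherwise, some component of $F_1\cup F_2$ has at least $k$ elements. Build it up by adding components of $F_1$ or $F_2$ one at a time, keeping the union connected, and stop when the size first reaches $k$. This gives a connected set $F$ with $k\le|F|<2k$. For some $i$, the components of $F_i$ that were used have at least $k/2$ elements in total. Their boundaries are disjoint subsets of $\partial F_i\cap N(F)$. By~\eqref{eq:boundary}, $\load(\partial F_i)\ge k/5$, a contradiction.

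\emph{A functional on $X$.} By~\eqref{eq:boundary}, a nonempty short set has nonempty boundary. Together with the claim and the identity $\partial(F_1\sd F_2)=\partial F_1\sd\partial F_2$, this shows that a thin set is the boundary of at most one short set. Put $\tau_h=-\prod_{v\in N(h)}J_{hv}$, and define a linear functional by
\[
\pE[x^T]=\begin{cases}\prod_{h\in F}\tau_h&\text{if $T$ is thin and $T=\partial F$ for a short set $F$,}\\0&\text{otherwise.}\end{cases}
\]
Let $\mathcal T=\{T\subseteq X:\load(T)<k/10\}$. The symmetric difference of two members of $\mathcal T$ is thin. Write $T\sim T'$ when $\pE[x^{T\sd T'}]\ne0$. By the claim, this is an equivalence relation on $\mathcal T$, and within a class with representative $T_0$ we have
\[
\pE[x^{T\sd T'}]=\pE[x^{T\sd T_0}]\,\pE[x^{T'\sd T_0}].
\]
Thus the form $(g,g')\mapsto\pE[gg']$ is positive semidefinite on $\mathcal F=\operatorname{span}\{x^T:T\in\mathcal T\}$.

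\emph{Extension to $U$.} Put $\psi_v(x)=x_v$ for $v\in X$. For $h\in Z$, let $\psi_h(x)$ be the sign of $\sum_{v\in N(h)}J_{hv}x_v$, where zero has sign $+1$. Put $\psi_v=1$ for the other vertices of $U$. The product $\psi^S=\prod_{v\in S}\psi_v$ depends only on the coordinates in $S^*=(S\cap X)\cup N(S\cap Z)$.

If $S$ is good, then $S^*\in\mathcal T$. Indeed, suppose that $|S^*\cap N(F)|\ge k/10$ for a connected $F$ with $|F|\le2k$. Each element of $S$ accounts for at most four elements of $S^*$. So there are $\lceil k/40\rceil$ elements of $S$ that lie in $N(F)$ or have a neighbor there. The set $F\cup N(F)$ is connected in $Y$ and has at most $4|F|+1\le8k+1$ vertices. Adding those elements gives a set $W$ which shows that $S$ is bad. Consequently, $\psi^S\in\mathcal F$ for every good $S$.

Define $\lambda(y^T)=\pE[\psi^T]$ if $T$ is the symmetric difference of two good sets, and $\lambda(y^T)=0$ otherwise. Since $\psi^S\psi^{S'}=\psi^{S\sd S'}$, property (iii) holds. The matrix in (iii) has unit diagonal, which gives (ii).

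Finally, fix $h\in Z$ and put $\xi_v=J_{hv}x_v$ for $v\in N(h)$. The functions $g=1+\prod_v\xi_v$ and $g'=|\sum_v\xi_v|-2$ lie in $\mathcal F$, because $4<k/10$. The choice of $\tau_h$ gives $\pE[g^2]=2\pE[g]=0$. Also $g'=gg'/2$, so $\pE[g']=0$ by the Cauchy--Schwarz inequality. The contribution of $h$ to $\lambda(f)$ is therefore $\pE[\,|\sum_v\xi_v|\,]=2$.
\end{proof}

\subsection{The size bound}

\begin{theorem}\label{thm:sparse}
There is an absolute constant $c_0>0$ such that, for every integer $k>40$ and every $(d,10k)$-graph $Y$, each relaxation of $MP_Y$ with gap at most $1/200$ has size $R$ satisfying $R^6\ge c_02^k$.
\end{theorem}

\begin{proof}
Let $Q$ be the relaxation. Take $B$ from Lemma~\ref{lem:normal} and apply Lemma~\ref{lem:gram}, so that $\Ex_U\Phi_U\le R^2$. Fix a useful set $U$, and take $m$, $f$, and $\lambda$ from Lemma~\ref{lem:pseudo}. For $T\subseteq U$, let
\[
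E_T=\sum_{S:\ S\text{ or }S\sd T\text{ is bad}}\bB^U_{S,S\sd T}.
\]
By the Cauchy--Schwarz inequality, the sum of $\sqrt{\sigma_U(S)\sigma_U(S\sd T)}$ over the same sets $S$ is at most $2\sqrt{\pi_U}$. A second application of that inequality gives
\[
\sum_T\|E_T\|^2\le2\sqrt{\pi_U}\,\Phi_U=:\delta_U^2 .
\]

For $s\in\{\pm1\}^U$, define a functional $\lambda_s$ on all functions of $y$ by $\lambda_s(y^T)=s^T\lambda(y^T)$ if $T\subseteq U$, and $\lambda_s(y^T)=0$ otherwise. Applying it to each entry of $B$ gives
\[
\lambda_s(B)=\sum_{S,S'\text{ good}}s^Ss^{S'}\lambda(y^Sy^{S'})\,\bB^U_{S,S'}+\sum_{T\subseteq U}s^T\lambda(y^T)E_T .
\]
The first sum is positive semidefinite. To see this, write the matrix of Lemma~\ref{lem:pseudo}(iii) as a sum of rank-one positive semidefinite matrices and use $\bB^U\succeq0$. The characters $s^T$ are orthonormal, so the squared norm of the second sum is at most $\delta_U^2$ on average over $s$. Fix $s$ with $\lambda_s(B)\succeq-\delta_UI$.

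We claim that $\delta_U>1/100$. Suppose otherwise. Since $\lambda_s(1)=1$, we can write $\lambda_s(g)=\sum_ya(y)g(y)$ with $\sum_ya(y)=1$. Let $\mu$ be a probability distribution with $\sum_y\mu(y)B(y)=I$. By Lemma~\ref{lem:normal}(ii),
\[
\bar z=\sum_y\frac{a(y)+\mu(y)/100}{1+1/100}\,z(y)\in Q .
\]
Consider the affine function
\[
\bar f(z)=\sum J_{uv}s_us_v\,(4z_{uv}-2z_u-2z_v+1),
\]
where the sum runs over the $4m$ edges used by $f$. Its value at $z(y)$ is the value of $f$ at $(s_vy_v)_{v\in U}$. Thus $-4m\le\bar f\le7m/4$ on $MP_Y$, and $\sum_ya(y)\bar f(z(y))=\lambda(f)=2m$. It follows that
\[
\bar f(\bar z)\ge\frac{2m-4m/100}{1+1/100}>1.94m .
\]
However, the bound on the gap gives $\bar f(\bar z)\le7m/4+32m/200=1.91m$. This proves the claim.

Averaging over $U$ and using Lemma~\ref{lem:useful}, we obtain
\[
\frac{\alpha}{12500}\le\Ex_U\delta_U\le\sqrt2\,(\Ex_U\pi_U)^{1/4}(\Ex_U\Phi_U)^{1/2}\le\sqrt2\,(n2^{-k})^{1/4}R .
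\]
The theorem follows because $n\le R^2$ and $\alpha$ is an absolute constant.
\end{proof}

\section{Locally sparse minors of expanders}
\label{sec:minor}

We now show that every $(\varphi,q)$-expander contains a $(d,\Omega(q))$-graph as a minor. The minor must be shallow, so that a constant gap survives. Its branch sets must also be well separated, since one hyperedge could otherwise interfere with several of them.

\subsection{Separated minors}

A graph $Y$ with $V(Y)\subseteq V$ is a \emph{separated minor of depth $r$} of $G$ if there are disjoint sets $W_u\subseteq V$, $u\in V(Y)$, with the following properties.
\begin{enumerate}
\item[(M1)] We have $u\in W_u$, and each vertex of $W_u$ is joined to $u$ by a path of length at most $r$ in $\Gp[W_u]$.
\item[(M2)] The edges of $\Gp$ between distinct sets form a matching, which includes an edge between $W_u$ and $W_{u'}$ for every edge $uu'$ of $Y$.
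\end{enumerate}

\begin{lemma}\label{lem:transfer}
Let $G$ have degree at most $\Delta$, and let $Y$ be a separated minor of depth $r$. If $MP_G$ has a relaxation of size $R$ and gap at most $\gamma$, then $MP_Y$ has one of size $R$ and gap at most $(8r+\Delta)\gamma$.
\end{lemma}

\begin{proof}
Let $W=\bigcup_uW_u$. A hyperedge is a clique of $\Gp$. By (M2), a hyperedge that meets two of the sets therefore has exactly two vertices in $W$. For each edge $uu'$ of $Y$, choose such a hyperedge $e(uu')$ meeting $W_u$ and $W_{u'}$.

Add the following equations to the relaxation: $z_v=1$ for $v\notin W$; $z_v=z_u$ for $v\in W_u$; and $z_e=z_u$ whenever $e$ meets $W_u$ and no other set. Project onto the coordinates $z_u$ and $z_{e(uu')}$. Assignments that are constant on each $W_u$ and equal to one outside $W$ show that the result contains $MP_Y$.

Let $z$ be a point of the relaxation that satisfies the equations. Let $z'\in MP_G$ be within $\gamma$ of $z$, and view $z'$ as the vector of moments of a random $x\in\{0,1\}^V$. For $v\notin W$, we have $\Pr[x_v=0]\le\gamma$. If $v,v'\in W_u$ are distinct vertices of a hyperedge $e$, then $e$ meets no other set, and
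\[
\Pr[x_v\ne x_{v'}]\le(z'_v-z'_e)+(z'_{v'}-z'_e)\le4\gamma .
\]
By (M1), $\Pr[x_v\ne x_u]\le4r\gamma$ for all $v\in W_u$. Thus $\prod_{v\in e(uu')}x_v=x_ux_{u'}$ except with probability at most $(8r+\Delta-1)\gamma$. The moments of $(x_u)_{u\in V(Y)}$ form a point of $MP_Y$ within $(8r+\Delta)\gamma$ of the projection of $z$.
\end{proof}

\subsection{A minor built from random walks}

Let $H$ be a $(\varphi,q)$-expander of maximum degree at most $\Delta$, where $0<\varphi\le1$. Let $L$ be its Laplacian, and put $P=I-L/(2\Delta)$. This matrix is symmetric and stochastic, with eigenvalues in $[0,1]$. Put $\nu=\varphi^2/(4\Delta^2)$. The following estimate is a standard spectral-profile bound (see~\cite{GMT}), and we include its proof.

\begin{lemma}\label{lem:walk}
Let $t\ge2$ be even, let $\eta=2(1-\nu)^{t/2}$, and suppose that $K=\lfloor\eta q/4\rfloor\ge1$. For every $j\ge t$, all entries of $P^j$ are at most $\eta$, and $\sum_{u,v\in S}P^j(u,v)\le\eta|S|$ whenever $|S|\le K$.
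\end{lemma}

\begin{proof}
Let $f\ge0$ have sum $s$, and put $g=\max(f-s/q,0)$. The support of $g$ has at most $q$ vertices. Applying expansion to the level sets of $g^2$, and then the Cauchy--Schwarz inequality, gives
\[
\varphi\|g\|_2^2\le\sum_{uv\in E(H)}|g_u^2-g_v^2|\le(g^\top Lg)^{1/2}\big(2\Delta\|g\|_2^2\big)^{1/2}.
\]
Moreover, $f^\top Lf\ge g^\top Lg$ and $\|g\|_2^2\ge\|f\|_2^2-2s^2/q$. Hence
\[
\|Pf\|_2^2\le f^\top Pf\le\|f\|_2^2-\nu\big(\|f\|_2^2-2s^2/q\big).
\]
Iterating from the indicator vector of a set $S$ of size $s\le K$ yields
\[
\|P^{t/2}\mathbf 1_S\|_2^2\le(1-\nu)^{t/2}s+2s^2/q\le\eta s .
\]
Since $P$ is a contraction, $\mathbf 1_S^\top P^j\mathbf 1_{S'}\le\eta\sqrt{|S||S'|}$ for all sets $S,S'$ of size at most $K$. Both claims follow.
\end{proof}

Random sparse substructures of expanding graphs appear in the work of Gaboriau and Lyons~\cite{GL} and Kun~\cite{Kun}. Here we need an actual minor, with local sparsity up to a size linear in $q$.

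\begin{proposition}\label{prop:minor}
For every $\Delta\ge2$ and $\varphi\in(0,1]$ there are $r$ and $\eta>0$ with the following property. Suppose that $G$ has degree at most $\Delta$, that $\Gp$ has an induced $(\varphi,q)$-expander $H$, and that $K=\lfloor\eta q/4\rfloor\ge1$. Then some $(d,K)$-graph is a separated minor of depth $r$ of $G$.
\end{proposition}

\begin{proof}
For an even integer $t\ge2$, put
\[
\eta=2(1-\nu)^{t/2},\quad D=2d,\quad \theta=(3t+1)^2(\Delta+1)^2,\quad \kappa=\frac1{100D\theta},\quad \Lambda=\frac D\kappa .
\]
As $t$ grows, $\eta$ decays exponentially while $\theta$, $1/\kappa$, and $\Lambda$ grow polynomially. We can therefore fix $t$, depending only on $\Delta$ and $\varphi$, such that
\begin{equation}\label{eq:choice}
100\Lambda\theta\eta\le1\qquad\text{and}\qquad\zeta:=8\Lambda(12\Lambda\eta)^{1/4}\le10^{-4}\kappa .
\end{equation}

\emph{The experiment.} Let $n=|V(H)|$. A \emph{walk} is a sequence $\omega=(\omega_0,\ldots,\omega_{3t})$ in $V(H)$ with $P(\omega):=\prod_iP(\omega_{i-1},\omega_i)>0$. Reversing a walk preserves $P(\omega)$. For each index $i$ and vertex $v$, the walks with $\omega_i=v$ have total weight one.

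Independently, make each vertex of $H$ a \emph{terminal} with probability $\kappa$, and \emph{draw} each walk with probability $\Lambda P(\omega)\le\Lambda\eta\le1$. A \emph{link} is a drawn walk whose ends are two distinct terminals. Two vertices are \emph{close} if their distance in $\Gp$ is at most two, so at most $(\Delta+1)^2$ vertices are close to any given one. We reject a link $\omega$ in each of the following cases.
\begin{enumerate}
\item[(R1)] Some $\omega_i$ with $i\le t$ is close to some $\omega_j$ with $j\ge2t$.
\item[(R2)] Another link shares no end with $\omega$ and has a vertex close to a vertex of $\omega$.
\item[(R3)] Another link $\omega'$ shares an end with $\omega$ and, when both are indexed from that end, $\omega_i$ is close to $\omega'_j$ for some $i,j$ with $\max(i,j)>t$.
\item[(R4)] More than $50D$ other links share an end with $\omega$.
\end{enumerate}

\emph{Most links survive.} Put $m_0=\kappa^2\Lambda n=\kappa Dn$, which bounds the expected number of links. By Lemma~\ref{lem:walk}, the walks described in (R1) have total weight at most $\theta\eta n\le n/100$. All other walks have distinct ends. So the expected number of links that avoid (R1) is at least $0.99m_0$.

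Condition on $\omega$ being a link. The expected number of links that cause (R2) is at most $\kappa^2\Lambda\theta=1/100$. The expected number of other links that share an end with $\omega$ is at most $4\kappa\Lambda+2\Lambda\eta\le5D$, so (R4) has probability at most $1/10$. Hence (R2) and (R4) reject at most $0.11m_0$ links in expectation.

Two independent walks from a common vertex have the closeness described in (R3) with probability at most $\theta\eta$, again by Lemma~\ref{lem:walk}. There are $n$ choices of the common vertex and four choices of orientations. Two distinct walks are both links with probability at most $\kappa^2\Lambda^2P(\omega)P(\omega')$. Hence (R3) rejects at most $4n\kappa^2\Lambda^2\theta\eta\le0.04m_0$ links in expectation.

By (R3), no two surviving links have the same pair of ends. The survivors thus form a simple graph $Y_0$ on the terminals. It has maximum degree at most $51D=102d$, and at least $0.84m_0$ edges in expectation.

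\emph{Local sparsity.} Let $Y^*\supseteq Y_0$ join two distinct vertices of $H$ whenever they are the ends of a drawn walk. Its edges are independent, and $uv$ is present with probability at most $p_{uv}=2\Lambda P^{3t}(u,v)$. We have $\sum_vp_{uv}\le2\Lambda$. By Lemma~\ref{lem:walk}, the sum of $p_{uv}$ over the unordered pairs in a set of $s\le K$ vertices is at most $\Lambda\eta s$.

Call a set of $s\le K$ vertices \emph{dense} if it induces a connected subgraph of $Y^*$ with more than $5s/4$ edges. Such a subgraph contains a spanning tree and $j=\lceil s/4\rceil$ further edges. Summing over plane trees and their embeddings, and using $j!\ge(j/3)^j$, we see that the expected number of dense sets of size $s$ is at most
\[
n4^s(2\Lambda)^{s-1}\frac{(\Lambda\eta s)^j}{j!}\le n(8\Lambda)^s(12\Lambda\eta)^{s/4}=n\zeta^s .
\]
The expected number of vertices in dense sets is therefore at most $n\sum_ss\zeta^s\le2\zeta n$.

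Delete these vertices from $Y_0$, then delete the isolated vertices, and call the result $Y$. By~\eqref{eq:choice}, we lose at most $102D\zeta n<0.02m_0$ edges in expectation. Hence $\Ex|E(Y)|\ge0.8m_0>d\kappa n\ge d\,\Ex|V(Y)|$. Fix an outcome with $|E(Y)|>d|V(Y)|$. If $S\subseteq V(Y)$ and $|S|\le K$, then no component of $Y^*[S]$ is dense. Thus $Y$ is a $(d,K)$-graph.

\emph{The branch sets.} Consider only the links of $Y$. For $u\in V(Y)$, let $A_u$ consist of the first $t+1$ vertices of each link with end $u$, indexed from $u$. The \emph{middle vertices} of a link $\omega$ are the $\omega_i$ with $t<i<2t$. By (R2) and (R3), a middle vertex is not close to any vertex of another link.

Also, if $u\ne u'$, then no vertex of $A_u$ is close to a vertex of $A_{u'}$. This follows from (R1) if the two vertices come from the same link, and from (R2) if their links share no end. If they come from distinct links with a common end, then that end differs from $u$ or from $u'$. One of the two vertices then has index at least $2t$ from it, and (R3) applies.

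Start with $W_u=A_u$. For each link, with ends $u$ and $u'$, take a shortest path of $\Gp$ from $A_u$ to $A_{u'}$ whose inner vertices $v_1,\ldots,v_j$ are middle vertices of that link. The link itself shows that such a path exists with $j<t$, and the preceding paragraph gives $j\ge2$. By minimality, the inner vertices avoid $A_u\cup A_{u'}$ and form an induced path. Among them, only $v_1$ has a neighbor in $A_u$, and only $v_j$ has a neighbor in $A_{u'}$. Add $v_1$ to $W_u$, and add $v_2,\ldots,v_j$ to $W_{u'}$.

The resulting sets are disjoint. The only edges between distinct sets are the edges $v_1v_2$, one for each link, and these form a matching. Thus (M1) and (M2) hold with $r=2t$.
\end{proof}

\section{The main theorem and its consequences}
\label{sec:conseq}

We first combine the two preceding sections.

\begin{theorem}\label{thm:expander}
For every $\Delta\ge2$ and $\varphi\in(0,1]$ there are $\gamma>0$ and $C_0$ with the following property. If $G$ has degree at most $\Delta$ and $\Gp$ has an induced $(\varphi,q)$-expander, then every relaxation of $MP_G$ with gap at most $\gamma$ has size $R\ge2^{q/C_0}$.
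\end{theorem}

\begin{proof}
Take $r$ and $\eta$ from Proposition~\ref{prop:minor}. Put $\gamma=1/(200(8r+\Delta))$ and $k=\lfloor\eta q/40\rfloor$. If $k>40$, then $G$ has a $(d,10k)$-graph as a separated minor of depth $r$. Lemma~\ref{lem:transfer} and Theorem~\ref{thm:sparse} then give $k\le6\log R+\log(1/c_0)$. In every case, Lemma~\ref{lem:normal} gives $R^2\ge|V|\ge2$, so $\log R\ge1$. Hence $k+1=O(\log R)$, and $q<40(k+1)/\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varphi$ as in Section~\ref{sec:partition}, and take $\gamma$ and $C_0$ from Theorem~\ref{thm:expander}. Put $C=C_0+1$ and $q^*=\lfloor C_0\log R\rfloor+1\le C\log R$. Then $\Gp$ has no induced $(\varphi,q^*)$-expander. By Lemma~\ref{lem:peel}, Algorithm~\ref{alg:peel} with block size $q^*$ returns a partition for every weight vector. Hence $\beta_\varepsilon(G)\le q^*$.

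Given $c$, run the algorithm with $w_e=|c_e|$ and $q=1,2,\ldots$ until it returns a partition. This happens for some $q\le q^*$, and $(4\Delta)^{q^*}$ is polynomial in $R$. Lemma~\ref{lem:split} gives the bound on the error.
\end{proof}

The first consequence describes which sparsity patterns can be approximated within a given size. Polynomial size corresponds to $g(n)=\log n$.

\begin{corollary}\label{cor:class}
Let $\mathcal H$ be a class of hypergraphs of bounded degree, and let $g(n)\ge\log n$. The following statements are equivalent, where the implicit constants may depend on $\mathcal H$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, each $G\in\mathcal H$ has a semidefinite relaxation with gap at most $\varepsilon$ and size $2^{O(g(|V|))}$.
\item[(b)] The same holds with linear relaxations.
\item[(c)] For every $\varepsilon\in(0,1)$, each $G\in\mathcal H$ satisfies $\beta_\varepsilon(G)=O(g(|V|))$.
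\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (c), and Proposition~\ref{prop:upper} shows that (c) implies (b). Linear relaxations are semidefinite, so (b) implies (a).
\end{proof}

The second consequence applies in particular to every family of bounded-degree expanders. Since exact formulations have gap zero, it proves the conjecture of~\cite{AFHMS} for graphs of bounded degree and linear treewidth.

\begin{corollary}\label{cor:tw}
For every $\Delta\ge2$ and $a\in(0,1)$ there are $\gamma,c_1>0$ with the following property. If $G$ has degree at most $\Delta$ and $\operatorname{tw}(\Gp)\ge a|V|$, then every linear or semidefinite relaxation of $MP_G$ with gap at most $\gamma$ has size at least $2^{c_1|V|}$.
\end{corollary}

\begin{proof}
Put $\varepsilon=a/(2(\Delta+1)2^\Delta)$ and give all hyperedges weight one. Some partition into blocks of at most $\beta_\varepsilon(G)$ vertices splits at most $\varepsilon2^\Delta|V|$ hyperedges. These cover at most $a|V|/2$ vertices. Deleting those vertices from $\Gp$ leaves components that lie inside blocks, so $\operatorname{tw}(\Gp)\le\beta_\varepsilon(G)+a|V|/2$. Hence $\beta_\varepsilon(G)\ge a|V|/2$, and Theorem~\ref{thm:main} applies.
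\end{proof}

\section{Conclusions}
\label{sec:concl}

We compared partition-support cuts with arbitrary linear and semidefinite relaxations of the multilinear polytope. In bounded degree, a sufficiently accurate relaxation of size $R$ forces accurate partitions with blocks of $O(\log R)$ vertices, and a greedy algorithm finds them. The block number therefore governs the size of all such approximations, up to a change of accuracy and a polynomial change of size.

The comparison has limits. It concerns the worst additive error over all costs, so other cuts can still be much stronger for a particular objective or at a particular accuracy. It requires well-chosen partitions, whereas~\cite{CC26} uses arbitrary ones. Our constants are also very large, and our $\gamma$ is exponentially small in $1/\varepsilon$. It would be interesting to know whether a polynomial dependence is possible, and which local supports should replace partitions when the degree is unbounded.

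\end{document}
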